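# A sharp threshold for the spectral gap of the Bethe lattice spin glass at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-site heat-bath dynamics for the zero-field Ising spin glass with independent uniform $\pm\beta$ couplings on a random $d$-regular graph. There is an absolute constant $d_0$ such that, for every fixed $d\ge d_0$ and every fixed $\beta$ with $(d-1)\tanh^2\beta<1$, the Gibbs law satisfies a dimension-free logarithmic Sobolev inequality with probability tending to one. The chain then mixes in $O(n\log n)$ steps from every initial state. When $(d-1)\tanh^2\beta\ge1$, the unscaled spectral gap tends to zero in probability. For these degrees, the Kesten–Stigum point is therefore the exact threshold for a dimension-free gap.

## 1 The theorem and the structure of the proof

Can a spin glass trap its dynamics while its equilibrium state is still paramagnetic? A trap may have exponentially small Gibbs mass, so typical samples do not reveal it. For the Sherrington–Kirkpatrick (SK) model, the recent paper [23] rules out traps at every temperature above the critical one. We answer the same question for the spin glass on a random regular graph of large fixed degree [21, 25]. Here the local fields are not Gaussian, and the critical point is not that of the dense model.

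Let $G$ be a uniform simple $d$-regular graph on $n$ vertices, with $dn$ even. Give its edges independent uniform signs $s_{ij}$. For $\beta>0$ put
$$
\mu(x)\propto\exp\Big\{\beta\sum_{ij\in E}s_{ij}x_ix_j\Big\},\quad x\in\{-1,1\}^n,\qquad \theta=\tanh\beta,\qquad \lambda=(d-1)\theta^2 .
$$
Let $P_i$ be conditional expectation given all spins except $x_i$, and set
$$
\mathcal D(f)=\sum_i\mathbb E_\mu(f-P_if)^2,\qquad \operatorname{Ent}_\mu F=\mathbb E_\mu[F\log F]-\mathbb E_\mu F\log\mathbb E_\mu F .
$$
The unscaled gap is $\inf_f\mathcal D(f)/\operatorname{Var}_\mu f$, over nonconstant $f$.

**Theorem 1.1.** *There is an absolute constant $d_0$ with the following properties.*

*(a) If $d\ge d_0$ and $\lambda<1$, there is $C=C(d,\beta)<\infty$ such that*
$$
\mathbb P\{\operatorname{Ent}_\mu(f^2)\le C\,\mathcal D(f)\text{ for every }f\}\longrightarrow1 .
$$
*On this event the unscaled gap is at least $2/C$, and the chain that updates a uniform site mixes in $O_{d,\beta}(n\log n)$ steps from every initial state.*

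*(b) If $d\ge3$ and $\lambda\ge1$, the unscaled gap tends to zero in probability.*

The constant $d_0$ does not depend on $\beta$, so at a fixed degree part (a) covers temperatures arbitrarily close to the critical one.

The main step concerns belief propagation. Put $\varphi(y)=\operatorname{atanh}(\theta\tanh y)$. For a vector $u$ indexed by directed edges, define
$$
\Phi(u)_{i\to j}=s_{ij}\,\varphi\Big(\sum_{k\sim i,\ k\ne j}u_{k\to i}\Big).
$$

**Theorem 1.2.** *Let $d\ge d_0$ and $\lambda<1$. For every $\varepsilon>0$ there is $\rho>0$ such that, with probability tending to one, every $u$ with $\|u\|_\infty\le\beta$ and $\|u-\Phi(u)\|\le\rho\sqrt n$ satisfies $\|u\|\le\varepsilon\sqrt n$.*

Large degree is used only to apply Lemma 6.1. For every $d\ge3$ and $\lambda<1$, the proof shows that the conclusion of Theorem 1.2 implies that of Theorem 1.1(a). We do not settle small degrees or Erdős–Rényi graphs. Part (b) does not assert exponentially slow mixing.

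### 1.1 Earlier results and methods

On finite regular trees with free boundary, the Kesten–Stigum condition $\lambda<1$ is the threshold for a bounded relaxation time [5]. Liu, Mohanty, Rajaraman and Wu [20] conjectured that its Erdős–Rényi analogue, $d\tanh^2\beta<1$, is the threshold for polynomial mixing of the diluted spin glass. They proved almost linear mixing for $\beta\sqrt d$ up to about $0.17$. Efthymiou and Zampetakis [14] treat unbounded couplings. On regular graphs, the spectral criteria of [2, 15] reach a fixed fraction of the critical inverse temperature. For the SK model, the range $\beta<1/2$ and slightly more was obtained in [7, 26], and the full range in [23].

Other algorithms reach sharp thresholds without controlling the worst initial state. Examples are the zero-based methods of [4] for the antiferromagnet, and simulated annealing, both on random regular graphs [28] and for the SK model [13]. Annealing can be analyzed through weak Poincaré inequalities [17], which allow exponentially rare traps.

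Three ideas come from [23]: starting the field recursion at a Gibbs sample, controlling exceptional localization paths after reweighting by $f^2$, and excluding approximate solutions by a Gaussian integral and a local-volume bound. In [23] that integral is evaluated by Gaussian conditioning and a scalar entropy inequality. We have no such evaluation at finite degree. A comparison with the dense model would leave an error depending on $d$, and so would miss the exact threshold. We instead bound the integral by removing the edges one at a time.

The exponential tilt found in Section 7 is the "two-group" form predicted in the physics literature on metastable states [8, 9, 22, 24]. Section 2 uses the localization framework of [10]. The potential in Lemma 3.4 is from [1]. Section 4 uses local resampling, in the spirit of [18]. Section 8 draws on local stationarity [19] and percolative entropy [3].

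### 1.2 Notation and elementary identities

Until Section 9 we assume $\lambda<1$. Constants may depend on $d$ and $\beta$, except in Section 6. Norms are Euclidean or operator norms unless marked, and $\|\cdot\|_F$ is the Frobenius norm.

By Friedman's theorem [16] and the standard cycle count, with probability tending to one the following holds.

> **(G)** All nontrivial adjacency eigenvalues of $G$ have modulus at most $2\sqrt{d-1}+o(1)$, and $G$ has $o(n)$ cycles of each fixed length.

We assume (G) throughout, except in Sections 7.1–7.3.

For directed edges $a=(i\to j)$ and $b=(k\to i)$ with $k\ne j$, write $b\to a$. The nonbacktracking matrix is $N_{ab}=\mathbf 1\{b\to a\}$. With $m=\tanh y$ we have $\varphi'(y)=\theta(1-m^2)/(1-\theta^2m^2)$. It follows that
$$
0<\varphi'\le\theta,\qquad|\varphi''|\le2\varphi',\qquad \varphi'(y)^2\operatorname{sech}\varphi(y)\le\theta^2\operatorname{sech}y. \tag{1.1}
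$$
The last inequality reduces to $1-m^2\le1-\theta^2m^2$.

A *pinning* $\sigma$ assigns spins to some vertices; the others are *free*. Let $\mu_\sigma^h$ be $\mu$ conditioned on $\sigma$ and tilted by $e^{h\cdot x}$. We always take $\|h\|_\infty\le1$, so free spins have conditional variances bounded below. We omit $h$ when it is zero. The corresponding message map is
$$
\Phi_{\sigma,h}(u)_a=s_a\varphi(y_a),\qquad y_a=h_i+\sum_{b\to a}u_b,\qquad a=(i\to j),
$$
when $i$ is free, and $\Phi_{\sigma,h}(u)_a=s_a\beta\sigma_i$ when $i$ is pinned. Its Jacobian is $B(g)=\operatorname{diag}(g)N$. Here $g_a=s_a\varphi'(y_a)$ for free $i$, and $g_a=0$ otherwise.

For a configuration $x$ that agrees with $\sigma$, set
$$
u^0_{i\to j}(x)=s_{ij}\beta x_i,\qquad u^\ell(x)=\Phi_{\sigma,h}^\ell(u^0(x)).
$$
If $i$ is free and the ball $\mathsf B(i,\ell+1)$ is a tree, then
$$
\mathbb E_{\mu_\sigma^h}[x_i\mid x\text{ outside }\mathsf B(i,\ell)]=\tanh\Big(h_i+\sum_{k\sim i}u^\ell_{k\to i}(x)\Big). \tag{1.2}
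$$

### 1.3 The proof mechanism

Let a Gaussian integral count the approximate fixed points of $\Phi$, and average it over the disorder. Cut the edges one at a time, and give each freed half-edge a small random field. When no edge remains, the integral equals one. It is therefore enough to show that a cut does not decrease the average, up to a factor $1-o(1)$.

Since $\lambda<1$, the response of a solution to a local change is square-summable. The distant part of the graph then affects the weight of that change through one real number per half-edge. These numbers solve the linearized message equation. Switching edges identifies their joint law with the messages. A scalar lemma shows that if a cut does not increase the integral, they all vanish. In that case the cut is neutral.

### 1.4 The three inputs

Draw $X\sim\mu$ and reveal its spins in a uniform random order. Let $\sigma_k$ be the pinning after $k$ steps. Put $k_*=n-\lfloor\gamma n\rfloor$, with $\gamma$ from Lemma 3.1. The following statements hold with probability tending to one over the disorder.

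1. **Covariance along the path** (Proposition 5.2). There is a class of *safe* pinnings such that $\sigma_0,\dots,\sigma_{k_*}$ are all safe with probability at least $1-e^{-cn}$. For safe $\sigma$ and $\|h\|_\infty\le\delta$, the covariance matrix of $\mu^h_\sigma$ has norm at most $C$.

2. **A terminal inequality** (Corollary 3.3). Every $\mu_\sigma^h$ with at most $\gamma n$ free vertices satisfies a logarithmic Sobolev inequality with a fixed constant.

3. **Escape from rare sets** (Proposition 8.1). For every $c>0$ there is $c'>0$ such that $\mathcal D(f)\ge c'n\,\mathbb E_\mu f^2$ whenever $\mu(f\ne0)\le e^{-cn}$.

Only the third input uses Theorem 1.2.

### 1.5 Organization

Section 2 deduces Theorem 1.1(a) from these inputs. Sections 3–5 prove the first two. Section 6 contains the scalar lemma, and Section 7 proves Theorem 1.2; these two sections do not use Sections 2, 4 or 5. Section 8 proves the third input. Section 9 proves Theorem 1.1(b).

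## 2 From posterior estimates to a logarithmic Sobolev inequality

### 2.1 Entropy lost in one step

Let $F=f^2$, and let $\sigma=\sigma_k$ be safe, with $k<k_*$ and $\mu_\sigma(F)>0$. Put $\nu=F\mu_\sigma/\mu_\sigma(F)$ and $w=\mathbb E_\nu x-\mathbb E_{\mu_\sigma}x$.

Take $h$ to be a small fixed multiple of $w$, so that $\|h\|_\infty\le\delta$. The variational formula for relative entropy and the first input give
$$
\mathrm{KL}(\nu\|\mu_\sigma)\ge h\cdot w-C\|h\|^2\ge c\|w\|^2 .
$$
The relative entropy of the two marginals at site $i$ is at most $Cw_i^2$. If $\sigma'$ is the next pinning, the chain rule gives
$$
\operatorname{Ent}_{\mu_\sigma}F-\mathbb E\operatorname{Ent}_{\mu_{\sigma'}}F
\le \frac{C\mu_\sigma(F)}{n-k}\|w\|^2\le\frac Cn\operatorname{Ent}_{\mu_\sigma}F. \tag{2.1}
$$

### 2.2 The exceptional paths

Stop at the first unsafe pinning or at $k_*$, whichever comes first, and call this time $K$. By (2.1),
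$$
\operatorname{Ent}_\mu F\le C\,\mathbb E\operatorname{Ent}_{\mu_{\sigma_K}}F .
$$
On paths that stay safe, apply the second input. The average Dirichlet form of the pinned laws is at most $\mathcal D(f)$. On the other paths use $\operatorname{Ent}_{\mu_\sigma}F\le Cn\,\mu_\sigma(F)$. Let $p(x)$ be the probability of an unsafe path given $X=x$. We obtain
$$
\operatorname{Ent}_\mu(f^2)\le C\mathcal D(f)+Cn\,\mathbb E_\mu[f^2p]. \tag{2.2}
$$

The set $\mathcal B=\{p\ge e^{-cn/2}\}$ has mass at most $e^{-cn/2}$. A spin flip changes Gibbs weights by a bounded factor. Hence, for a small fixed $\varepsilon$, the Hamming $\varepsilon n$-neighborhood of $\mathcal B$ has mass at most $e^{-cn/4}$. Put $\psi(x)=(1-\operatorname{dist}(x,\mathcal B)/(\varepsilon n))_+$. The third input gives
$$
c'n\,\mathbb E_\mu[f^2\mathbf 1_{\mathcal B}]\le\mathcal D(\psi f)\le C\mathcal D(f)+\frac Cn\mathbb E_\mu f^2 .
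$$
Substitution in (2.2) yields
$$
\operatorname{Ent}_\mu(f^2)\le C\mathcal D(f)+\frac Cn\mathbb E_\mu f^2 . \tag{2.3}
$$

### 2.3 Completion of the theorem

If $\mu(f\ne0)\le1/2$, then $\operatorname{Ent}_\mu(f^2)\ge(\log2)\,\mathbb E_\mu f^2$. Apply (2.3) to the positive and negative parts of $f$ minus a median. For large $n$ this gives $\operatorname{Var}_\mu f\le C\mathcal D(f)$. Rothaus's inequality,
$$
\operatorname{Ent}_\mu(f^2)\le\operatorname{Ent}_\mu\big((f-\mathbb E_\mu f)^2\big)+2\operatorname{Var}_\mu f,
$$
now removes the last term of (2.3). The gap and mixing bounds follow from [12], since $\min_x\mu(x)\ge e^{-Cn}$. This proves Theorem 1.1(a) from the three inputs.

## 3 Small sets and distant boundaries

Fix $\varrho_0\in(\sqrt\lambda,1)$. We write $\mathbf 1_A$ for the coordinate projection onto $A$.

**Lemma 3.1 (Walks meeting a small set).** *There are $C_1,\gamma>0$ and numbers $\delta_k>0$ with the following properties for large $n$.*

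*(i) For each fixed $k$ and each set $A$ of at most $\delta_kn$ directed edges, both $\mathbf 1_A(\theta N)^k$ and $(\theta N)^k\mathbf 1_A$ have norm at most $C_1\varrho_0^k$.*

*(ii) Let $W$ be a set of at most $\gamma n$ vertices. Form the matrix whose $(i,j)$ entry is the sum of $\theta^{\mathrm{length}}$ over nonbacktracking walks in $W$ from $i$ to $j$ of length at least $\ell$. Its norm is at most $C\varrho_0^\ell$, for every $\ell\ge0$.*

*Proof.* The matrix $A_k$ counting nonbacktracking walks of length $k$ is a polynomial in the adjacency matrix. By its standard Chebyshev representation, this polynomial is bounded by $(k+1)(d-1)^{k/2}$ on $[-2\sqrt{d-1},2\sqrt{d-1}]$. By (G),
$$
\big\|A_k-d(d-1)^{k-1}\mathbf 1\mathbf 1^T/n\big\|\le(k+1)(d-1)^{k/2}+o(1).
$$
Restricting the rank-one term to $\delta n$ rows or columns multiplies its norm by $\sqrt\delta$. The entry $(N^k)_{ab}$ is at most the entry of $A_k$ at the tails of $a$ and $b$. For small $\delta_k$, the norms in (i) are therefore at most $C(k+1)\lambda^{k/2}$. This proves (i).

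Choose $k_0$ for which this last bound is at most $\varrho_0^{k_0}$, and put $\gamma=\min(\delta_{k_0}/d,1/2)$. Let $N_W$ be the nonbacktracking matrix of the graph induced on $W$. Submultiplicativity gives $\|(\theta N_W)^k\|\le C\varrho_0^k$ for all $k$. Summing over $k$ proves (ii). ∎

The next bound is the usual consequence of Weitz's recursion [27].

**Lemma 3.2.** *In an Ising model with couplings $\pm\beta$ and arbitrary fields, let $m_i=\mathbb Ex_i$. Then $|\partial_{h_j}\operatorname{atanh}m_i|$ is at most the sum of $\theta^{\mathrm{length}}$ over self-avoiding walks from $i$ to $j$. The same bound holds for $|\operatorname{Cov}(x_i,x_j)|$.*

*Proof.* Change the spin that $i$ presents to its neighbors from $-1$ to $1$, one neighbor at a time. This gives $\operatorname{atanh}m_i=h_i+\sum_{k\sim i}s_{ik}\varphi(\operatorname{atanh}m'_k)$. Here $m_k'$ is a magnetization in the graph without $i$, with fields shifted by constants. Differentiate and induct on the number of vertices. ∎

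**Corollary 3.3 (Terminal inequality).** *If $\sigma$ has at most $\gamma n$ free vertices, then $\mu_\sigma^h$ satisfies logarithmic Sobolev and Poincaré inequalities with constants depending only on $d$ and $\beta$.*

*Proof.* Lemmas 3.1(ii) and 3.2 bound the covariance norm of this law and of all its further pinnings. It is therefore spectrally independent with a fixed constant, and its conditional marginals are bounded below. On graphs of bounded degree, these two properties imply approximate tensorization,
$$
\operatorname{Ent}F\le C\sum_i\mathbb E\operatorname{Ent}_iF,
$$
with $C$ depending only on the degree and those two bounds [6, 11]. Apply the two-point logarithmic Sobolev inequality to each term. ∎

In the *planted law*, $X$ is uniform on the cube. Given $X$, the signs are independent with $\mathbb P(s_{ij}=X_iX_j)=(1+\theta)/2$. Each vertex is independently pinned to its value in $X$ with probability $t$. The signs and pins are the *observations*, and the posterior of $X$ is $\mu_\sigma$. Put $\bar u^R=\Phi_\sigma^R(0)$.

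Suppose that $\mathsf B(i,R+1)$ is a tree, and let $a=(i\to j)$. Then
$$
\tanh\bar u_a^R=\theta s_aM_R,\qquad \tanh u^R_a(X)=\theta s_aM_R'.
$$
Here $M_R$ is the mean of $X_i$ given the observations within distance $R-1$ of $i$, on its side of $a$. For $M_R'$ we also reveal the signs up to distance $R$ and the spins at distance $R$.

**Lemma 3.4 (Boundary irrelevance).** *Uniformly in $t$, we have $\mathbb E(M_R-M'_R)^2\le2\lambda^R$. Consequently*
$$
\mathbb E\|u^R(X)-\bar u^R\|^2+\mathbb E\|\bar u^{R+1}-\bar u^R\|^2\le C\lambda^Rn+o(n). \tag{3.1}
$$

*Proof.* Suppose $i$ is free, and condition on the data behind the edges $b\to a$. Write $u_b=s_bw_b$. The signs $(s_b)$ then have density
$$
\cosh\Big(\sum_bs_bw_b\Big)\Big/\prod_b\cosh w_b \tag{3.2}
$$
with respect to the uniform law. Hence $z_R=\mathbb E\sqrt{1-M_R^2}$ satisfies
$$
z_{R+1}=(1-t)\Big(\mathbb E\sqrt{1-\theta^2M_R^2}\Big)^{d-1},
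$$
and the primed quantities satisfy the same recursion.

The function $\theta^2\sqrt{1-m^2}-\sqrt{1-\theta^2m^2}$ is concave, and $M_R$ is a conditional expectation of $M_R'$. Jensen's inequality gives $0\le z_{R+1}-z'_{R+1}\le\lambda(z_R-z_R')$. Since $(\sqrt{1-m^2})''\le-1$, we also have $z_R-z_R'\ge\frac12\mathbb E(M_R-M_R')^2$. This proves the first claim.

Finally, $M_{R+1}$ is an intermediate conditional expectation between $M_R$ and $M_R'$. Summing over edges gives (3.1). ∎

## 4 Stable messages along the pinning process

### 4.1 The spectrum of the linearized recursion

The weights in the Jacobian depend on the signs, so Friedman's theorem does not apply to it directly. We show that an unstable mode would have bounded total sensitivity to the signs, and that any such mode contracts.

**Proposition 4.1.** *Fix $\varrho\in(\varrho_0,1)$. There are $C$ and $R_0$ such that the following holds for each fixed $R\ge R_0$, all large $n$, and all $t$. With planted probability at least $1/2$, the Jacobian $B$ of $\Phi_\sigma$ at $\bar u^R$ satisfies $\|B^m\|\le C\varrho^m$ for every $m$.*

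*Proof.* Fix a small $\eta>0$ and a finite $\sqrt\eta/2$-net of the annulus $\varrho\le|z|\le d$. Take one copy of the space of directed-edge vectors for each net point. Let $Z$ act by $z$ on the copy indexed by $z$. Put
$$
M=(Z-B)^*(Z-B),\qquad f(v)=e^{-v\log^2n},\qquad \Psi=\frac{f(M)}{\sqrt{\|f(M)\|_F^2+f(\eta)^2}} .
$$
Then $\|\Psi\|_F\le1$ and $\|(Z-B)\Psi\|_F^2\le2\eta+o(1)$. If $M$ has an eigenvalue at most $\eta$, then $\|\Psi\|_F^2\ge1/2$.

It suffices to prove $\mathbb E\|\Psi\|_F^2\le1/4$ for some $\eta$ independent of $R$. The resolvent of $B$ is then bounded by $2/\sqrt\eta$ on the annulus with probability at least $1/2$. Since $\|B\|<d$, Cauchy's formula on $|z|=\varrho$ gives the proposition.

**Bounded total sensitivity.** Let $w$ have support at most a small fixed multiple of $n$. Lemma 3.1 gives $\|B^kw\|\le\varrho^k\|w\|/2$ for a suitable fixed $k$. Factoring $Z^k-B^k$ gives $\langle w,Mw\rangle\ge c_0\|w\|^2$. Also $M\preceq C_2I$. Neither $c_0$ nor $C_2$ depends on $\eta$ or $R$.

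For a coordinate vector $v$ and $m\le c\log n$, the support of $(I-M/C_2)^mv$ stays small. Its squared norm is therefore at most $(1-c_0/C_2)^m$. If $\Pi$ is the spectral projection of $M$ onto $[0,c_0/3]$, the same squared norm is at least $(1-c_0/(3C_2))^{2m}\|\Pi v\|^2$. Hence
$$
\|\Pi v\|\le n^{-c}. \tag{4.1}
$$

A superscript $e$ will indicate that the sign of the edge $e$ has been flipped. Put $\Delta_e=M^e-M$. The flip changes $g_a$ by at most $C\sum_{k\le R+1}((\theta N)^k)_{ae}$, summed over both orientations of $e$. By Lemma 3.1(i), applied to one row, $\sum_e|g_a^e-g_a|^2\le C$. Thus
$$
\sum_e\|\Delta_ew\|^2\le C\|w\|^2\quad\text{for all }w, \tag{4.2}
$$
with $C$ independent of $R$.

Let $(\alpha,v)$ and $(\alpha',v')$ range over orthonormal eigenpairs of $M$ and $M^e$. Then
$$
\|f(M)-f(M^e)\|_F^2=\sum|f(\alpha)-f(\alpha')|^2|\langle v,v'\rangle|^2,\qquad(\alpha'-\alpha)\langle v,v'\rangle=\langle v,\Delta_ev'\rangle .
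$$
Assume $\eta\le c_0/12$, and divide the terms into three classes.

- If both eigenvalues exceed $c_0/6$, the terms sum to at most $n^{-3}f(\eta)^2$.
- If both are at most $c_0/3$, the difference quotient of $f$ is at most $(\log^2n)\max(f(\alpha),f(\alpha'))$. The logarithm is absorbed by (4.1), because $\Delta_e$ has boundedly many nonzero rows.
- In the remaining terms, $|\alpha-\alpha'|\ge c_0/6$.

Normalizing two vectors changes their distance to at most twice that distance divided by the larger norm. Therefore
$$
\|\Psi-\Psi^e\|_F^2\le C\|\Delta_e\Psi\|_F^2+C\|\Delta_e\Psi^e\|_F^2+n^{-2}.
$$
A sign flip changes planted probabilities by a bounded factor. Now (4.2) gives
$$
\sum_e\mathbb E\|\Psi-\Psi^e\|_F^2\le C_* , \tag{4.3}
$$
where $C_*$ is independent of $\eta$ and $R$.

**Delocalization and independence.** Let $\Psi_a$ collect the rows of $\Psi$ indexed by the directed edge $a$. For each $k$,
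$$
\|\Psi-Z^{-k}B^k\Psi\|_F\le C_k\sqrt\eta. \tag{4.4}
$$
By Lemma 3.1(i), every set $A$ with $|A|\le\delta_kn$ satisfies
$$
\sum_{a\in A}\|\Psi_a\|^2\le C(\varrho_0/\varrho)^{2k}+C_k\eta. \tag{4.5}
$$

Put $\xi_b=s_b\Psi_b$. Suppose the ball of radius $k+R+2$ around the head of $b$ is a tree. Then $s_b(B^k\Psi)_b=\sum_cW_{bc}\Psi_c$, where $\sum_cW_{bc}^2\le\lambda^k$. These coefficients do not depend on the signs of the edges at the head of $b$. Cauchy–Schwarz, (4.3) and (4.4) give
$$
\sum_b\ \sum_{e\ni\operatorname{head}(b)}\mathbb E\|\xi_b-\xi_b^e\|^2\le C(\lambda/\varrho^2)^k+C_k\eta, \tag{4.6}
$$
where the sum runs over such $b$.

Given $\varepsilon>0$, choose $k$ and then $\eta$ so that the right sides of (4.5) and (4.6) are at most $\varepsilon$. Let $\tilde\xi_b$ be the conditional expectation of $\xi_b$ given all observations except the $d$ signs at the head of $b$. The conditional probabilities of those signs are bounded below. Hence $\sum_b\mathbb E\|\xi_b-\tilde\xi_b\|^2\le C\varepsilon$.

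**Contraction.** Let $i$ be a free vertex with a tree neighborhood, and condition on all observations except the signs at $i$. Given only the observations that determine $\bar u^R$, the neighbors of $i$ are independent with means $M_R$. Given all our conditioning and the spins at depth $R$, they are independent with means $M_R'$. By Lemma 3.4, the conditional law of $(s_b)_{b\to a}$ is therefore within expected total variation $C\lambda^{R/2}$ of (3.2), with $w_b=s_b\bar u^R_b$.

Under (3.2), the weight $\operatorname{sech}y_a$ cancels the tilt. The cross terms vanish, and
$$
\mathbb E\Big[\operatorname{sech}y_a\ \Big\|\sum_{b\to a}s_b\tilde\xi_b\Big\|^2\Big]\le\sum_{b\to a}\|\tilde\xi_b\|^2\operatorname{sech}w_b. \tag{4.7}
$$

Take $R$ large. With probability at least $1-\varepsilon$, both the total variation error and $|\bar u^{R+1}-\bar u^R|$ are at most $\varepsilon$ outside a set of $\delta_kn$ directed edges. We include in this set the edges without tree neighborhoods. It carries little mass by (4.5).

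Put $\mathcal P=\mathbb E\sum_a\|\Psi_a\|^2\operatorname{sech}\bar u_a^R$. Apply (4.4) with exponent one, then the last inequality in (1.1), then (4.7). This gives
$$
\mathcal P\le\lambda\varrho^{-2}\mathcal P+C\sqrt\varepsilon .
$$
Since $\lambda<\varrho^2$ and $|\bar u_a^R|\le\beta$, a small $\varepsilon$ makes $\mathbb E\|\Psi\|_F^2\le1/4$. ∎

### 4.2 Exponentially likely stability

Given constants $C,\delta$ and $\varrho_1\in(\varrho_0,1)$, call $(\sigma,x)$ *good* if
$$
\|B^{(\ell-1)}\cdots B^{(\ell')}\|\le C\varrho_1^{\ell-\ell'},\qquad\|u^\ell(x)-\Phi^\ell_{\sigma,h}(0)\|\le C\varrho_1^\ell\sqrt n \tag{4.8}
$$
for all $\|h\|_\infty\le\delta$ and all $\ell>\ell'\ge0$. Here $B^{(j)}$ is the Jacobian of $\Phi_{\sigma,h}$ at $u^j(x)$.

**Proposition 4.2.** *There are $C,\delta,\varrho_1$ and $c>0$ such that, with probability tending to one over the signs, the pinning process satisfies $\mathbb P\{(\sigma_k,X)\text{ is not good}\}\le e^{-cn}$ for every $k$.*

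*Proof.* We first record a perturbation bound. Let $g,g^1,\dots,g^m$ have entries bounded by $\theta$, with $\|g^j-g\|\le\varepsilon_m\sqrt n$ for all $j$. If $\varepsilon_m$ is small enough, then
$$
\|B(g^m)\cdots B(g^1)-B(g)^m\|\le3C_1\varrho_0^m. \tag{4.9}
$$
Indeed, the weights differ by more than $\sqrt{\varepsilon_m}$ on at most $m\varepsilon_mn$ edges. Lemma 3.1(i) bounds the rows that involve one of those edges. The other rows are entrywise at most $m\sqrt{\varepsilon_m}\,N^m$.

Work under the planted law, and change gauge so that $X=\mathbf 1$. The signs and pin indicators are then independent. Choose $m$ with $C\varrho^m+3C_1\varrho_0^m\le1/2$, where $C$ is from Proposition 4.1.

The weights at $\bar u^R$ are local functions of these independent variables. By concentration in Hamming distance, with probability $1-e^{-cn}$ they lie within $\varepsilon_m\sqrt n/2$ of weights satisfying Proposition 4.1. On this event, (4.9) gives $\varepsilon>0$, independent of $R$, with the following property. Every product of $m$ Jacobians taken within $\varepsilon\sqrt n$ of $\bar u^R$, with $\|h\|_\infty\le\varepsilon$, has norm at most $1/2$.

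The map $\Phi_{\sigma,h}$ is $d$-Lipschitz. Put $\varepsilon'=\varepsilon/(2d^m)$. If
$$
\|\Phi_{\sigma,h}(\bar u^R)-\bar u^R\|\le\varepsilon'\sqrt n/(2md^m),
$$
then $\Phi_{\sigma,h}^m$ is a $1/2$-contraction of the ball of radius $\varepsilon'\sqrt n$ about $\bar u^R$ into itself. Choose $R$ large and then $\delta$ small. By (3.1) and the bounded-differences inequality, with probability $1-e^{-cn}$ this condition holds and the ball contains both $u^R(X)$ and $\Phi_{\sigma,h}^R(0)$. This proves (4.8). Taking $t=k/n$ and conditioning on exactly $k$ pins costs a factor at most $n+1$.

It remains to undo the planting. The planted law has density
$$
\mathcal Z(s)=2^{-n}\sum_x\prod_{ij\in E}(1+\theta s_{ij}x_ix_j)
$$
with respect to the original one. We have $\mathbb E\mathcal Z=1$ and
$$
\mathbb E\mathcal Z^2=\sum_{H\text{ even subgraph}}\theta^{2|H|}\le\exp\Big\{\sum_{\text{cycles }H}\theta^{2|H|}\Big\}=e^{o(n)}.
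$$
The last step uses (G) for short cycles, and the bound $nd(d-1)^{L-1}$ for cycles of length $L$. The Paley–Zygmund inequality and bounded differences for $\log\mathcal Z$ give $\mathcal Z\ge e^{-o(n)}$ with probability tending to one. Markov's inequality completes the proof, with a smaller $c$. ∎

## 5 Covariance estimates at a stable pinning

Keep $c$ from Proposition 4.2, and decrease $\delta$ so that $\delta\le c/32$. Call $\sigma$ *typical* if $(\sigma,x)$ fails to be good with $\mu_\sigma$-probability at most $e^{-cn/2}$. For $\|h\|_\infty\le\delta$, the failure probability under $\mu^h_\sigma$ is then at most $e^{-cn/4}$. In this section we fix such an $h$, and a subscript $\sigma$ refers to $\mu_\sigma^h$.

**Lemma 5.1.** *There is $\Lambda$ such that the following holds for every $\varepsilon>0$ and all large $n$. For each typical $\sigma$ and unit vector $v$, there is a function $g$ with*
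$$
\operatorname{Var}_\sigma(v\cdot x)\le\Lambda+\operatorname{Var}_\sigma g,\qquad\mathcal D_\sigma(g)\le\varepsilon,\qquad\|g\|_\infty^2\le\varepsilon n .
$$

*Proof.* Let $m_i(x)$ be the conditional mean of $x_i$ given the spins outside $\mathsf B(i,\ell)$. Let $K_{ij}(x)=\partial_{h_j}m_i(x)$ be the corresponding conditional covariance. Put $g_0=v\cdot m$. The law of total covariance gives
$$
\operatorname{Var}_\sigma(v\cdot x)=v^T(\mathbb E_\sigma K)v+\operatorname{Cov}_\sigma(g_0,v\cdot x).
$$
Hence $\operatorname{Var}_\sigma(v\cdot x)\le2\,\mathbb E_\sigma\|K\|+\operatorname{Var}_\sigma g_0$.

Let $\nabla m$ be the matrix of changes in $m$ under single spin flips. We claim that for good $(\sigma,x)$,
$$
\|K\|\le C,\qquad\|\nabla m\|\le C(\ell+1)\varrho_1^\ell, \tag{5.1}
$$
with $C$ independent of $\ell$.

The vertices $i$ for which $\mathsf B(i,\ell+1)$ is not a tree have balls covering $o(n)$ vertices. Their rows satisfy (5.1) by Lemmas 3.1(ii) and 3.2. For $\nabla m$, note that a flip outside the ball changes only fields at distance $\ell$ from $i$.

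For the other rows use (1.2). The chain rule and (4.8) bound $K$ by a geometric series. The flip differences of the messages satisfy
$$
\nabla u^{j+1}=B^{(j)}\nabla u^j+E^j,
$$
where $E^j$ is a Taylor remainder. On rows whose $j+1$ upstream generations form a tree, each entry of $E^j$ is $O(\theta^{2j})$. Each row and column has $O((d-1)^j)$ nonzero entries. Only these rows are needed, and together they have norm $O(\lambda^j)$. Iterating with (4.8) proves (5.1).

By the second part of (4.8), $g_0$ differs from a constant by at most $(C\varrho_1^\ell+o(1))\sqrt n$ on good configurations. Take $\ell$ large, subtract that constant, and truncate at $\pm\sqrt{\varepsilon n}$ to obtain $g$. Truncation does not increase the Dirichlet form. Configurations that are not good contribute $o(1)$ to each expectation above. ∎

Call $\sigma$ *safe* if the zero-field pinning process started at $\sigma$ visits an atypical pinning with probability at most $e^{-cn/4}$.

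**Proposition 5.2.** *On the event of Proposition 4.2, the pinning process stays safe except with probability at most $(n+1)^2e^{-cn/4}$. For every safe $\sigma$ with at most $k_*$ pins and every $\|h\|_\infty\le\delta$, we have $\|\operatorname{Cov}_\sigma(x)\|\le\Lambda+2$.*

*Proof.* The first statement follows from two applications of Markov's inequality.

Let $\sigma$ have $k<k_*$ pins, and let $\sigma'$ be the next pinning under $\mu_\sigma^h$. Then
$$
\operatorname{Var}_\sigma g-\mathbb E\operatorname{Var}_{\sigma'}g=\frac1{n-k}\sum_{i\text{ free}}\frac{\operatorname{Cov}_\sigma(g,x_i)^2}{\operatorname{Var}_\sigma x_i}\le\frac{C_3}n\|\operatorname{Cov}_\sigma(x)\|\operatorname{Var}_\sigma g. \tag{5.2}
$$
Let $A_{k_*}$ be the Poincaré constant in Corollary 3.3. Define
$$
A_k=\frac{A_{k+1}}{1-C_3(\Lambda+1)/n},\qquad W(\sigma)=\sup_{\|g\|_\infty\le1}\{\operatorname{Var}_\sigma g-A_k\mathcal D_\sigma(g)\}.
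$$
Then $0\le W\le1$, and $W=0$ at time $k_*$. The numbers $A_k$ are bounded by a constant $A$ that does not depend on $\varepsilon$. Choose $\varepsilon\le\min(1,1/A)$. At typical $\sigma$, Lemma 5.1 gives
$$
\|\operatorname{Cov}_\sigma(x)\|\le\Lambda+1+\varepsilon nW(\sigma). \tag{5.3}
$$
Insert this in (5.2), and use $\mathbb E\mathcal D_{\sigma'}\le\mathcal D_\sigma$. We get
$$
\big(1-C_3(\Lambda+1)/n\big)W(\sigma)\le\mathbb EW(\sigma')+C_3\varepsilon W(\sigma).
$$
For small $\varepsilon$ this implies $W(\sigma)\le e^{c/16}\,\mathbb EW(\sigma')$.

Iterate until the first atypical pinning or time $k_*$. Removing the field changes path probabilities by a factor at most $e^{2\delta n}$. For safe $\sigma$ we obtain
$$
W(\sigma)\le e^{(c/16+2\delta-c/4)n}\le e^{-cn/8}.
$$
A safe pinning is typical, so (5.3) completes the proof. ∎

## 6 A scalar rigidity lemma

Constants in this section are absolute. Let $\pi$ be a probability law on $(-1,1)\times\mathbb R$. Take independent pairs $(a,\alpha)$ and $(b,\alpha')$ with law $\pi$, and an independent uniform $t\in\{-\theta,\theta\}$. Put
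$$
z=1+tab,\qquad c=\alpha b+a\alpha',\qquad H=\frac{tc}z,\qquad m=\frac{a+tb}z,
$$
$$
\delta=\frac\alpha{1-a^2},\qquad\delta'=\frac{t\alpha'}{1-\theta^2b^2},\qquad g=(\delta+\delta')(1-m^2)\Big(1-\frac{m^2}{10}\Big).
$$
For $\tau\in(0,1)$, define
$$
F(a,\alpha)=\frac12\sum_\pm\exp\Big\{\frac{\pm\tau\alpha}{1\pm\tau a}\Big\}.
$$

**Lemma 6.1.** *There is an absolute $\tau\in(0,1)$ such that the following holds for $0<\theta\le\tau^3$. Suppose that*
$$
(\mathbb EF)^2\le\mathbb Ee^H<\infty \tag{6.1}
$$
*and*
$$
\mathbb E[e^H(\delta+\delta')g]\le(1+\theta^{-2})\,\mathbb E[e^H\delta'g]. \tag{6.2}
$$
*Then $\alpha=0$ almost surely.*

In Section 7, condition (6.1) will say that cutting an edge does not increase the integral. Condition (6.2) will come from the linearized message equation. We take $d_0=\lceil1+\tau^{-6}\rceil$, so that $d\ge d_0$ and $\lambda<1$ imply $\theta\le\tau^3$.

*Proof.* Since $F\ge\frac12e^{(1-\tau)\tau|\alpha|}$, condition (6.1) gives $\alpha$ an exponential moment. In particular, the right side of (6.2) is finite. The integrand on its left side is nonnegative. Write $A=1-a^2$ and
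$$
q=\mathbb Ea^2,\quad r=\mathbb E\alpha^2,\quad p=\mathbb E\alpha a,\quad p_3=\mathbb E\alpha a^3,\quad X_0=\mathbb E\alpha^2a^2,\quad X_1=\mathbb E\frac{\alpha^2a^4}A .
$$
Thus $\mathbb E[\alpha^2a^2/A]=X_0+X_1$. Cauchy–Schwarz gives
$$
p^2\le X_0,\qquad p^2\le qr,\qquad p_3^2\le X_1. \tag{6.3}
$$

**Consequences of the cutting condition.** Put $\xi(y)=\cosh y-1$. The function $e^y-1-y$ increases with $|y|$ on each half-line. Therefore, for $|\epsilon|\le\epsilon_0<1$,
$$
\xi((1-\epsilon_0)y)\le e^{-\epsilon y}\cosh y-1+\epsilon y\le\xi((1+\epsilon_0)y). \tag{6.4}
$$
We have $F=e^{-\epsilon y}\cosh y$ with $\epsilon=\tau a$ and $y=\tau\alpha/(1-\tau^2a^2)$. The average $\mathbb E_te^H$ has the same form, with $\epsilon=\theta ab$ and $y=\theta c/(1-\theta^2a^2b^2)$. Put $Y=\mathbb E\xi((1-\tau)\tau\alpha)$. Then (6.4) gives
$$
\mathbb EF-1\ge Y-\tau^2p-2\tau^4\sqrt{X_0},
$$
$$
\mathbb Ee^H-1\le4\theta^2\sqrt{X_0}+\mathbb E\xi(4\theta\alpha)\le4\tau^4\sqrt{X_0}+\tau^2Y .
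$$
By (6.1), $2(\mathbb EF-1)\le\mathbb Ee^H-1$. Also $Y\ge(1-\tau)^2\tau^2r/2$. For small $\tau$ it follows that
$$
r\le2p+C\tau\sqrt{X_0},\qquad Y\le2\tau^2\sqrt{X_0}. \tag{6.5}
$$
In particular, $X_0\le r\le3\sqrt{X_0}\le9$ and $p\ge-C\tau\sqrt{X_0}$.

Define $f(a,\alpha)=(\alpha^2+|\alpha a|)(1+|\alpha|)e^{2\theta|\alpha|}$. Then
$$
\mathbb Ef\le C\sqrt{X_0}+C\tau^{-3}Y\le C\tau^{-1}\sqrt{X_0}. \tag{6.6}
$$

**Expansion of the linear condition.** Put $B_\theta=1-\theta^2b^2$. We have $1-m^2=AB_\theta/z^2$, and so
$$
\psi:=1-\frac{m^2}{10}=\frac9{10}+\frac{AB_\theta}{10z^2}.
$$
Condition (6.2) is exactly
$$
\mathbb E\Big[\frac{e^H\psi}{z^2}\Big(\frac{B_\theta}A\alpha^2-\frac A{B_\theta}\alpha'^2-\frac{1-\theta^2}t\alpha\alpha'\Big)\Big]\le0. \tag{6.7}
$$

In the middle term, use $\psi\le1$ and then exchange the two pairs. The exchange preserves $H$ and $z$. The resulting coefficient of $e^Hz^{-2}\alpha^2$ is
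$$
\frac{\psi B_\theta}A-\frac{1-b^2}{1-\theta^2a^2}\ge(1-C\theta)\Big(\frac9{10}\frac{a^2}A+b^2\Big).
$$
By (6.4), $\mathbb E_t[e^Hz^{-2}]\ge1-C\theta$. The first two terms of (6.7) therefore contribute at least
$$
(1-C\theta)\big(0.9(X_0+X_1)+qr\big).
$$

For the last term, put $\zeta=|c|+|ab|$. For $k=2,4$, Taylor's theorem gives
$$
\big|\mathbb E_t[e^Hz^{-k}/t]-(c-kab)\big|\le C\theta\zeta(1+\zeta)e^{2\theta|c|}.
$$
After multiplication by $|\alpha\alpha'|$, this error is at most $C\theta f(a,\alpha)f(b,\alpha')$. So is the error from replacing $B_\theta$ and $1-\theta^2$ by one. By (6.6), their expectations are at most $C\theta\tau^{-2}X_0\le C\tau X_0$. The main term is
$$
\mathbb E\big[\alpha\alpha'\{0.9(c-2ab)+0.1A(c-4ab)\}\big]=2rp-2.2p^2-0.1\,pX_0-0.1\,p_3(r-4p).
$$
We conclude that $X_1<\infty$ and
$$
0\ge(1-C\theta)\big(0.9(X_0+X_1)+qr\big)-2rp+2.2p^2+0.1\,pX_0+0.1\,p_3(r-4p)-C\tau X_0 .
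$$

**Conclusion.** By (6.5),
$$
2rp\le4p^2+C\tau X_0,\qquad pX_0\ge-C\tau X_0,\qquad|r-4p|\le(4+C\tau)\sqrt{X_0}.
$$
Together with (6.3), these bounds give
$$
0\ge0.1X_0+0.9X_1-0.4\sqrt{X_0X_1}-C\tau(X_0+X_1)\ge\Big(\frac1{20}-C\tau\Big)(X_0+X_1).
$$
For small $\tau$ this forces $X_0=0$. Then $r\le3\sqrt{X_0}=0$. ∎

## 7 Counting solutions by cutting edges

### 7.1 A Gaussian integral on partial matchings

Give each of the $n$ vertices $d$ half-edges. A *configuration* is a partial matching with $k$ edges, with a sign on each edge and on each unmatched half-edge.

Let $S\in\mathbb R^n$. If half-edges $e$ at $i$ and $\bar e$ at $j$ are matched with sign $s$, define their cavity fields by
$$
S_i=y_e+s\varphi(y_{\bar e}),\qquad S_j=y_{\bar e}+s\varphi(y_e). \tag{7.1}
$$
Since $\varphi'\le\theta<1$, the solution is unique and smooth, with bounded derivatives of each positive order. The field received through $e$ is $w_e=s\varphi(y_{\bar e})$. For unmatched $e$, put $w_e=s_e\operatorname{atanh}\tau$, with $\tau$ from Lemma 6.1. The residual at $i$ is
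$$
h_i(S)=S_i-\sum_{e\text{ at }i}w_e .
$$

Fix a smooth, odd, compactly supported function $\vartheta$ equal to the identity on $[-(d+1)\beta,(d+1)\beta]$. Put
$$
T(S)=\frac1n\sum_{e\text{ matched}}w_e\,\vartheta(y_e).
$$
This statistic measures the correlation between opposite messages. Section 7.4 shows that it is positive at every nontrivial solution on the full graph.

Fix $T_0>0$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,T_0]$ and one on $[2T_0,\infty)$. For $\eta,\kappa\in(0,1]$, let $\gamma_\eta$ be the $N(0,\eta^2)$ density, and set
$$
\Omega(S)=e^{\kappa n\chi(T)}\prod_i\gamma_\eta(h_i)\prod_{\{e,\bar e\}}\frac1{1-\varphi'(y_e)\varphi'(y_{\bar e})},\qquad\mathcal M_k=\mathbb E\int\Omega(S)\,dS .
$$
The expectation is over a uniform configuration with $k$ edges.

**Proposition 7.1.** *Let $d\ge d_0$. There is $\kappa>0$, depending only on $d,\beta,\vartheta,\chi$, such that $\mathcal M_{dn/2}\le e^{o(n)}$ for every fixed $\eta\in(0,1]$.*

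We begin with some crude bounds. Since $|S_i-h_i|\le C$, every configuration satisfies
$$
e^{-Cn/\eta^2}\le\int\Omega\,dS\le(C/\eta)^n. \tag{7.2}
$$
There is $\zeta_0>0$ such that $|T|\le T_0$ whenever $k\le\zeta_0n$. A vertex with no matched half-edge contributes a factor one to the integral. Hence
$$
\mathcal M_k\le(C/\eta)^{2k}\qquad(k\le\zeta_0n). \tag{7.3}
$$

Let $\widetilde{\mathbb P}_k$ be the law on pairs (configuration, $S$) with density proportional to $\Omega$. We have $\gamma_\eta(h_i)\le\exp\{(C-S_i^2/4)/\eta^2\}$. By (7.2), it follows that $\|S\|^2\le Kn$ with $\widetilde{\mathbb P}_k$-probability tending to one. The constant $K$ is independent of $\eta,\kappa,k$.

Under $\widetilde{\mathbb P}_k$ there are also $o(n)$ cycles of each fixed length, with probability tending to one. Otherwise there would be $m=\lceil\varepsilon n\rceil$ disjoint short cycles, for some small $\varepsilon>0$. Under the uniform law this has probability at most $C^m/m!$. By (7.2), the change of law costs only a factor $e^{O_\eta(n)}$.

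### 7.2 Local surgery

Fix $r\ge1$. An edge is *clean* if the ball of radius $r+3$ around it is a tree. A pair of clean edges is clean if their balls are disjoint and nonadjacent.

Let $e$ be a half-edge at $i$ belonging to a clean edge. Its *branch* consists of the vertices within distance $r$ of $i$ on that side of the edge. For $j\ne i$ in the branch, let $y_j^\uparrow$ be the cavity field at $j$ directed toward its parent $j^-$. Then
$$
S_j=y_j^\uparrow+s\varphi\big(S_{j^-}-s\varphi(y_j^\uparrow)\big), \tag{7.4}
$$
where $s$ is the sign of the edge between $j$ and $j^-$.

Hold all $y_j^\uparrow$ fixed and vary $m=\tanh S_i$. By (7.4), $\tanh S_j$ is an *affine* function of $\tanh S_{j^-}$, with slope $s\varphi'(y_j^\uparrow)$. This is the Markov property of an Ising model on a tree. Also $|dS_j/dS_{j^-}|\le\theta$. Writing $|j|$ for the depth of $j$, we get
$$
\Big|\frac{dS_j}{dm}\Big|\le\theta^{|j|}\cosh^2S_i,\qquad\Big|\frac{d^2S_j}{dm^2}\Big|\le2\Big(\frac{dS_j}{dm}\Big)^2 . \tag{7.5}
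$$

We use two operations.

- A *cut* removes a clean edge and assigns prescribed signs to its two half-edges.
- A *switch* acts on half-edges $e,f$ whose edges form a clean pair. It matches $e$ to $\bar f$ with sign $-s_e$, and $f$ to $\bar e$ with sign $s_f$. It is an involution.

In either operation we keep fixed the cavity fields at the affected half-edges, all $y_j^\uparrow$ in their branches, and all coordinates of $S$ outside the branches. Equations (7.1) and (7.4) then determine the new $S$. After a cut, we put $S_i=y_e+w_e$ at each freed half-edge $e$.

The map from the retained cavity fields to the branch coordinates of $S$ is a block-triangular diffeomorphism. Its Jacobian is $\prod(1-\varphi'\varphi')$, taken over the central edges and the edges within the branches. This cancels the corresponding factors of $\Omega$. The residuals at depth less than $r$ do not change.

Let $L$ be the ratio of the new density to the old one in these coordinates. Then $\log L$ is the change in the sum of three kinds of terms:

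1. $\log\gamma_\eta(h_j)$ at depths $r$ and $r+1$;
2. the logarithms of the edge factors between those two depths;
3. $\kappa n\chi(T)$.

Put $\hat\kappa=\kappa\chi'(T)$. Let $R_e(m)$ be the sum of the terms of the first two kinds attached to the branch of $e$, plus $\hat\kappa$ times the terms of $nT$ on noncentral edges meeting that branch. We regard it as a function of $m$, with the $y_j^\uparrow$, the outside coordinates and $\hat\kappa$ fixed. Define
$$
\delta_e=R_e'(\tanh S_i).
$$
Let $\delta_e^+$ be the same quantity at depth $r+1$. Set both to zero on edges that are not clean. Finally, put
$$
\mathcal E_e=\cosh^4S_i\,\Big(|\hat\kappa|+\eta^{-2}\theta^{2r}\sum_{j\in\mathsf B(i,r+3)}(1+|S_j|)+\frac{C_r}n\Big).
$$

**Lemma 7.2.** *The implicit constants below are independent of $r,\eta,\kappa$.*

*(i) Let $m_e$ and $m_e'$ be the values of $\tanh S$ at the vertex of $e$ before and after a cut or switch. With sums over the affected half-edges,*
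$$
\log L=\sum_e\delta_e(m'_e-m_e)+O\Big(\sum_e\mathcal E_e\Big).
$$
*The same holds at depth $r+1$, with $\delta_e^+$ in place of $\delta_e$.*

*(ii) A switch at either depth changes $\delta_e$ and $\delta_e^+$, at each affected half-edge, by $O(\mathcal E_e)$.*

*(iii) If all edges at the vertex of $e$ are clean, then*
$$
\delta_e^+=\sum_{f\ne e}s_f\varphi'(y_{\bar f})\,\delta_{\bar f}+O(\mathcal E_e),
$$
*where $f$ runs over the matched half-edges at that vertex.*

*Proof.* Each term of the first two kinds depends on a single coordinate $S_j$ at depth $r$. Its first two derivatives are $O(\eta^{-2}(1+|S_{j'}|))$, where $j'$ is $j$ or a neighbor of $j$. The terms of $nT$ have bounded derivatives. By (7.5) and $\sum_j\theta^{2|j|}\le C$, we have $|R_e''|\le C\mathcal E_e$ throughout the operation. The central terms of $nT$ contribute $O(|\hat\kappa|)$. Linearizing $\chi$ costs $O_r(1/n)$. This proves (i).

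For (ii), write $\delta_e=\sum_j(\partial_{S_j}R_e)\,dS_j/dm$, where
$$
\frac{dS_j}{dm}=\cosh^2S_j\prod s\varphi'(y^\uparrow)
$$
and the product runs along the path from $j$ to $i$. Either switch changes $S_j$ by $O(\theta^{|j|})$. It fixes $y^\uparrow$ through depth $r$, and changes it by $O(\theta^r)$ at depth $r+1$. Both $\log\cosh$ and $\log\varphi'$ have bounded derivatives. Thus $dS_j/dm$ changes by a factor $1+O(\theta^{|j|})$. The partial derivative changes by $O(\theta^{|j|})$ times the bounds in the preceding paragraph. Summing with (7.5) proves (ii). The change in $\hat\kappa$ is $O_r(1/n)$.

Part (iii) is the chain rule. Apart from the terms of $nT$ on the edges $f$, the function $R_e$ at depth $r+1$ is the sum of the functions $R_{\bar f}$ at depth $r$, composed with affine maps of slopes $s_f\varphi'(y_{\bar f})$. ∎

Let $\bar L$ be the average of $L$ over all cuts at depth $r$, that is, over the $k$ edges and the four choices of new signs. Count zero for an edge that is not clean. A uniform cut of a uniform configuration is uniform, so
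$$
\mathcal M_{k-1}/\mathcal M_k\ge\widetilde{\mathbb E}_k\bar L. \tag{7.6}
$$

The *data* of a half-edge are $(y_e,\delta_e,\delta_e^+)$. Let $G$ be a compactly supported Lipschitz function of the data of $e,\bar e,f,\bar f$ and the two signs. For switches at either depth, put
$$
Y_G=\frac1{(dn)^2}\sum_{(e,f)\text{ clean}}\big(G(\text{before})-G(\text{after})\big)\frac L{1+L}.
$$
The density multiplied by $L/(1+L)$ is invariant under the switch, while the difference of the values of $G$ changes sign. Hence the expectation of one summand times $Y_G$ is, up to sign, half the expectation of that summand times the change in $Y_G$.

One switch changes $Y_G$ by $O_{r,G}(1/n)$. Indeed, it affects $O_r(n)$ summands directly, and it affects the others only through $T$. Therefore
$$
\widetilde{\mathbb E}_kY_G^2\le C_{r,G}/n. \tag{7.7}
$$

### 7.3 The limiting law of an edge

Consider a deterministic sequence of pairs (configuration, $S$) with $n\to\infty$. The parameters $\eta,\kappa,r$ may vary along it. Call the sequence *admissible* if:

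- $\liminf k/n>0$ and $\|S\|^2\le Kn$;
- the proportion of clean pairs tends to one;
- $\hat\kappa$, $\eta^{-2}\lambda^r$ and $C_r/n$ tend to zero;
- $Y_G\to0$ at both depths, for every $G$ in a fixed countable dense family.

**Lemma 7.3.** *If an admissible sequence has $\limsup\bar L\le1$, then $\bar L\to1$ and $T\to0$.*

*Proof.* Choose a matched half-edge $e$ uniformly. Then $y_e$ is tight, and $\mathcal E_e\to0$ in probability. Use the notation of Section 6 with
$$
a=\tanh y_e,\quad b=\tanh y_{\bar e},\quad\alpha=(1-a^2)\delta_e,\quad\alpha'=(1-b^2)\delta_{\bar e},\quad t=s_e\theta .
$$
A direct calculation gives
$$
\delta_e(m_e-a)+\delta_{\bar e}(m_{\bar e}-b)=H .
$$
By Lemma 7.2(i), the ratio for cutting this edge, averaged over the new signs, equals
$$
F(a,\alpha)F(b,\alpha')e^{-H} \tag{7.8}
$$
up to a factor tending to one in probability. The expression (7.8) is at least $\frac14e^{\tau(|\alpha|+|\alpha'|)/2}$. Since $\bar L$ is bounded, $\delta_e$ is tight. By Lemma 7.2(iii), so is $\delta_e^+$.

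Pass to a subsequence along which the data and signs of all edges at the vertex of $e$ converge in law. Let $P$ be the limiting law for the edge of $e$.

**Product structure.** By Lemma 7.2(i)–(ii), the conditions $Y_G\to0$ say that $Q\otimes Q$ is invariant under switching, where $Q=e^{-H}P$. Explicitly,
$$
Q(A\times B)\,Q(A'\times B')=Q(\bar A\times B')\,Q(A'\times B).
$$
Here $A,A'$ are sets of values for the first half-edge and the sign, $B,B'$ are sets of values for the second half-edge, and $\bar A$ is $A$ with the sign reversed.

Fixing $A'\times B'$ of finite positive mass shows that $Q$ is a product measure. The identity then shows that $Q$ is invariant under reversal of the sign. It is symmetric in the two ends, and it is finite because $\mathbb E_te^H\ge1/2$. Thus, for some probability law $\pi$ on data,
$$
P=\frac{e^H}{\mathbb Ee^H}\ \pi\otimes\mathrm{Unif}\otimes\pi, \tag{7.9}
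$$
where $\mathbb E$ refers to the product law. Fatou's lemma and (7.8) give
$$
\frac{(\mathbb EF)^2}{\mathbb Ee^H}\le\liminf\bar L\le1. \tag{7.10}
$$
This is (6.1). If $a=0$ almost surely, it reads $(\mathbb E\cosh\tau\alpha)^2\le1$, and so $\alpha=0$. In the next two paragraphs, assume $\pi(a\ne0)>0$.

**The two depths agree.** Define $H^+$ using $\delta^+$. The same argument at depth $r+1$ shows that $e^{-H^+}P$ is invariant under reversal of the sign. Hence $H-H^+$ is even in $t$. This forces
$$
(\alpha-\alpha^+)b+a(\alpha'-\alpha'^+)=0\qquad\pi\otimes\pi\text{-almost everywhere}.
$$
Fixing a typical second pair with $b\ne0$ shows that $\alpha-\alpha^+$ is a constant multiple of $a$. Substituting back shows that the constant is zero. Thus $\delta_e^+=\delta_e$ in the limit.

**The linear condition.** At the vertex of $e$, put $\Delta=\sum_fs_f\varphi'(y_{\bar f})\delta_{\bar f}$, summed over all its matched half-edges. The summand for $e$ is the variable $\delta'$ of Section 6. By Lemma 7.2(iii), $\Delta=\delta+\delta'$ in the limit.

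So $g$ depends only on the vertex, and $\Delta g\ge0$. Given the data around the vertex, $e$ is uniform among at most $d$ matched half-edges. Therefore
$$
0\le\mathbb E_P[\Delta g]\le d\,\mathbb E_P[\delta'g].
$$
The right side is finite by (6.1). Since $d\le1+\theta^{-2}$, this proves (6.2). Lemma 6.1 gives $\alpha=0$.

In both cases, then, $H=0$ and $F=1$. Now (7.10) gives $\bar L\to1$. By (7.9), the sign is uniform and independent of the cavity fields, so $T\to0$. Every subsequence has a further subsequence with these limits, which proves the lemma. ∎

*Proof of Proposition 7.1.* We claim that there is $\kappa>0$ such that, for all fixed $\eta\in(0,1]$ and $\zeta>0$,
$$
\liminf_{n\to\infty}\ \min_{\zeta n\le k\le dn/2}\mathcal M_{k-1}/\mathcal M_k\ge1. \tag{7.11}
$$

Suppose this fails for a given $\kappa$ and some $\eta,\zeta$. Along a subsequence, (7.6) shows that $\bar L\le1-\varepsilon$ with $\widetilde{\mathbb P}_k$-probability bounded below, for some $\varepsilon>0$. This holds for every choice of $r$. Let $r\to\infty$ sufficiently slowly. By Section 7.1 and (7.7), we can select a deterministic sequence with $\bar L\le1-\varepsilon$ that meets every condition of admissibility, except possibly $\hat\kappa\to0$.

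By Lemma 7.3, $\hat\kappa$ cannot vanish along a subsequence. Hence $T>T_0$, and so $k\ge\zeta_0n$, for all sufficiently late terms.

If this happened for arbitrarily small $\kappa$, we could take a diagonal sequence along which $\kappa\to0$. The constants $K$ and $\zeta_0$ do not depend on $\eta$ or $\kappa$, so that sequence would be admissible. It would have $\bar L\le1$ and $T>T_0$, contradicting Lemma 7.3. This proves (7.11).

Multiplying the ratios and using (7.3), we obtain $\mathcal M_{dn/2}\le e^{o(n)}(C/\eta)^{2\zeta n}$ for every small $\zeta$. Let $\zeta\to0$. ∎

### 7.4 From the integral to exclusion of approximate solutions

**Lemma 7.4 (Local volume).** *Let the configuration be a simple $d$-regular signed graph satisfying (G). Suppose that $\|S^0\|_\infty\le d\beta$, $\|h(S^0)\|\le\eta^2\sqrt n$, and $T(S^0)\ge2T_0$. Then*
$$
\log\int\Omega\,dS\ge(\kappa-C\eta-o(1))n,
$$
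*where $C$ is independent of $\eta$ and $\kappa$.*

*Proof.* Let $\mathcal J$ be the derivative of $h$ at $S^0$, and let $V=\operatorname{diag}(\operatorname{sech}^2S^0_i)$. Differentiating (7.1) shows that $\mathcal H=V^{1/2}\mathcal JV^{-1/2}$ is symmetric, with
$$
\mathcal H_{ii}=1+\sum_{j\sim i}\frac{c_{ij}^2}{1-c_{ij}^2},\qquad\mathcal H_{ij}=-\frac{c_{ij}}{1-c_{ij}^2}\quad(i\sim j).
$$
Here $c_{ij}=s_{ij}\sqrt{\varphi'(y_e)\varphi'(y_{\bar e})}$ on the edge $ij=\{e,\bar e\}$.

Lift this matrix to the universal covering tree, and replace $c$ by $vc$ for $v\in[0,1]$. Its inverse has entries $\prod vc$, taken along paths. The norm of that inverse is at most $\sum_k(k+1)\lambda^{k/2}$. By continuity from $v=0$, the lifted spectrum lies in a fixed interval $[1/C,C]$.

Let $\operatorname{tr}$ average the diagonal entries over one lift of each vertex. Using the explicit inverse, we find
$$
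\frac d{dv}\operatorname{tr}\log\mathcal H=\frac1n\sum_{ij\in E}\frac{2vc_{ij}^2}{1-v^2c_{ij}^2}.
$$
So at $v=1$ the lifted trace of the logarithm is $-n^{-1}\sum_{ij}\log(1-c_{ij}^2)$.

By (G), each spectral moment of the finite matrix agrees with that of the lift up to $o(1)$. Take a continuous function $\phi$, bounded above and away from zero, with $\phi(v)=1/v$ on $[1/(2C),2C]$. Put $U=V^{-1/2}\phi(\mathcal H)V^{1/2}$. Then
$$
\|U\|\le C,\qquad\|\mathcal JU\|_F^2=n+o(n),\qquad\log\det U=\sum_{ij\in E}\log(1-c_{ij}^2)+o(n).
$$

Let $S=S^0+\eta Ug$, with $g$ a standard Gaussian vector. Each $h_i$ depends on $d+1$ coordinates and has bounded second derivatives. Gaussian fourth moments give
$$
\mathbb E\|h(S)\|^2\le\eta^2n(1+C\eta+o(1)).
$$
The logarithms of the other factors of $\Omega$ change by at most $C\eta n$ in total, in expectation.

By Jensen's inequality, $\log\int\Omega\,dS$ is at least $\mathbb E\log\Omega(S)$ plus the differential entropy of $S$. That entropy is $\frac n2\log(2\pi e\eta^2)+\log\det U$. The Gaussian terms cancel, and $\log\det U$ cancels the edge factors. What remains is the stated bound. ∎

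*Proof of Theorem 1.2.* Suppose that $u$ violates the conclusion. Put $S^0_i=\sum_{j\sim i}u_{j\to i}$. The fields $S_i^0-u_{j\to i}$ solve (7.1) up to the residual $\Phi(u)-u$. For small $\rho$, the exact cavity fields $y$ and the residual therefore satisfy
$$
\|y\|\ge\varepsilon\sqrt n/2,\qquad\|h(S^0)\|\le C\rho\sqrt n .
$$
At each vertex, $y_e=S_i^0-w_e$ and $\sum_ew_e=S_i^0-h_i$. Expanding the squares gives
$$
\|y\|^2=(d-2)\,nT(S^0)+(d-1)\|w\|^2+d\,S^0\cdot h .
$$
Also $(d-1)\|w\|^2\le\lambda\|y\|^2$. With $T_0=(1-\lambda)\varepsilon^2/(16d)$, it follows that $T(S^0)\ge2T_0$ when $\rho$ is small.

Choose $\kappa$ from Proposition 7.1. Next choose $\eta$ with $C\eta\le\kappa/4$, and then choose $\rho$ so that Lemma 7.4 applies. A violating $u$ now forces $\int\Omega\,dS\ge e^{\kappa n/2}$.

A uniform perfect matching of the half-edges is simple with probability bounded below, and it then gives a uniform regular graph. By Markov's inequality, the probability that (G) holds and a violating $u$ exists is at most $e^{-\kappa n/2+o(n)}$. ∎

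## 8 Escape from rare sets

By a diagonal choice of tolerances, there are events of probability tending to one on which (G) holds and the conclusion of Theorem 1.2 holds for every fixed $\varepsilon$ and all large $n$. We work on these events.

**Proposition 8.1.** *For every $c>0$ there is $c'>0$ such that, for large $n$, every $f$ with $\mu(f\ne0)\le e^{-cn}$ satisfies $\mathcal D(f)\ge c'n\,\mathbb E_\mu f^2$.*

*Proof.* Replacing $f$ by $|f|$ does not increase $\mathcal D(f)$. Consider any sequence with $f\ge0$, $\mathbb E_\mu f^2=1$ and $\mathcal D(f)=o(n)$. Put $\nu=f^2\mu$. It suffices to show that $\mathrm{KL}(\nu\|\mu)=o(n)$, because a support of mass at most $e^{-cn}$ forces relative entropy at least $cn$.

**Local equilibrium.** Let $\mathsf B$ be a ball of fixed radius. Let $P_{\mathsf B}$ resample its spins from the conditional law under $\mu$. By Cauchy–Schwarz and the Poincaré inequality on this bounded set,
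$$
\|\nu-\nu P_{\mathsf B}\|_{TV}^2\le C\,\mathbb E_\mu(f-P_{\mathsf B}f)^2\le C'\sum_{j\in\mathsf B}\mathbb E_\mu(f-P_jf)^2. \tag{8.1}
$$
The average over the center of the ball is $o(1)$.

**The messages vanish.** Put $S^\ell_i=\sum_{k\sim i}u^\ell_{k\to i}(x)$, with no pins or field. Suppose that $\mathsf B(i,L+1)$ is a tree. By (1.2), $(\tanh S_i^\ell)_{\ell\le L}$ is a bounded reverse martingale under $\nu P_{\mathsf B(i,L)}$. Since $|S_i^\ell|\le d\beta$, estimate (8.1) gives
$$
\limsup_{n\to\infty}\frac1n\sum_{\ell<L}\mathbb E_\nu\|S^{\ell+1}-S^\ell\|^2\le C,
$$
with $C$ independent of $L$. The recursion $u^{\ell+1}_{i\to j}=s_{ij}\varphi(S_i^\ell-u^\ell_{j\to i})$ implies
$$
\|u^{\ell+2}-u^{\ell+1}\|\le\theta\sqrt d\,\|S^{\ell+1}-S^\ell\|+\theta\|u^{\ell+1}-u^\ell\| .
$$
So the same summability holds for the increments of $u^\ell$.

Pass to a subsequence along which $n^{-1}\mathbb E_\nu\|\Phi(u^\ell)-u^\ell\|^2$ converges for every $\ell$. These limits tend to zero as $\ell\to\infty$. Theorem 1.2 and Markov's inequality give
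$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1n\mathbb E_\nu\|u^\ell\|^2=0. \tag{8.2}
$$

Suppose $\mathsf B(i,r+\ell+1)$ is a tree. Given the spins outside $\mathsf B(i,r+\ell)$, the Gibbs law on $\mathsf B(i,r)$ is the tree model with incoming boundary fields $u^\ell$. By (8.1) and (8.2), the $\nu$-marginal on $\mathsf B(i,r)$ therefore approaches the zero-field tree law with free boundary. The convergence is in total variation, averaged over $i$. In particular, the energy per vertex tends to $d\beta\theta/2$.

**The entropy is determined.** Order the vertices by independent uniform labels, and expand the Shannon entropy of $\nu$ by the chain rule. The term at $i$ can only increase if we condition on just the earlier vertices in $\mathsf B(i,r)$. It can only decrease if we also condition on all spins outside that ball.

The conditional entropy of a binary variable is uniformly continuous in the total variation of the joint law. By (8.1) and local convergence, the averages of these two bounds converge to the corresponding entropies on the free tree.

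On the tree, given the label $t$ of the root, the earlier vertices are independent pins of density $t$. The signs can be removed by a change of gauge. By Lemma 3.4, the difference between the two limiting bounds tends to zero as $r\to\infty$. So the entropy per vertex of $\nu$ converges to a number depending only on $d$ and $\beta$.

All of this applies to $\mu$ as well, by taking $f=1$. Hence the energies of $\nu$ and $\mu$ differ by $o(n)$, and so do their entropies. Thus $\mathrm{KL}(\nu\|\mu)=o(n)$. ∎

This proves the third input, and with it Theorem 1.1(a).

## 9 At and above the threshold

Let $d\ge3$ and $\lambda\ge1$. We show that the gap tends to zero along every sequence of graphs satisfying (G), for any choice of signs.

Suppose that the gap is at least $c>0$ along a subsequence. Choose a vertex whose tree neighborhood has radius tending to infinity. Fix $r$, and delete the edges of the ball of radius $r$ around this vertex. The Gibbs density and the gap change by factors bounded in terms of $r$. In the new graph, the distances between distinct vertices of the sphere $\Sigma$ of radius $r$ tend to infinity.

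A uniform gap on a graph of bounded degree forces distant local observables to decorrelate [5]. Indeed, if $Q_t$ is the heat-bath semigroup, then
$$
\operatorname{Cov}(f,g)=\mathbb E[Q_t(fg)-Q_tf\,Q_tg]+\operatorname{Cov}(Q_tf,Q_tg).
$$
For fixed $t$, the first term tends to zero with the distance, by finite speed of propagation. The second is small for large $t$, by the gap.

By spin-flip symmetry, the spins on $\Sigma$ are therefore asymptotically independent and uniform. Restoring the deleted edges shows that the marginal of $\mu$ on the ball approaches the free tree law.

Change gauge so that all signs in the ball are positive, and put $f=\sum_{j\in\Sigma}x_j$. Then $\mathcal D(f)\le|\Sigma|$. For any $j_0\in\Sigma$,
$$
\frac{\operatorname{Var}_\mu f}{|\Sigma|}\longrightarrow\sum_{j\in\Sigma}\theta^{\operatorname{dist}(j_0,j)}\ge\frac{d-2}{d-1}\sum_{k=1}^r\lambda^k\ge\frac r2 .
$$
So $c\le2/r$ for every $r$, a contradiction. This proves Theorem 1.1(b). ∎
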